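# Breakdown of Posterior-Weighted Online Learning under Bursts of Heterogeneous Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online dynamics learners are often protected from outliers by weighting each update according to its innovation. The usual guarantee is that one response has bounded influence. We determine how many responses such a learner can survive. For the contaminated Gaussian posterior weight of Zhang et al., with covariance inflation $\kappa$ and the state held fixed, the number of corrupted responses needed to spoil the estimate at time $N$ is $e^{(1+o(1))\Lambda_N}$, where $\Lambda_N=(\frac94\kappa\log N)^{1/3}$. This is smaller than every power of $N$. When nothing is corrupted and the noise model is exact, the probability of a fixed error is $\exp(-e^{(1+o(1))\Lambda_N})$, whereas unweighted least squares has exponential tails. Both limitations extend, with another constant, to a broad class of persistently exciting closed-loop features. We also show that no responsive weight that becomes more permissive with epistemic uncertainty survives more than $O(\sqrt N)$ corruptions, and that the inverse multiquadratic weight attains this order. Reversing the dependence on uncertainty attains every exponent between $1/2$ and $1$.

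## I. Introduction

The cumulative effect of outliers on an innovation-weighted learner is not controlled by their individual influence. Each accepted response changes the prediction against which later responses are judged. A sequence of small updates can therefore carry the estimate so far that correct data are rejected. This raises the question studied here: *How many heterogeneous responses does it take to make the learner reject the dynamics it is meant to learn?*

Zhang et al. [1] learn the residual dynamics of a legged manipulator by recursive least squares on random Fourier features (RFFs). Each response is weighted by its posterior probability of coming from the narrow component of a contaminated Gaussian model. The posterior includes the learner's epistemic covariance, so large innovations are accepted more readily where little has been learned. They prove that each update is bounded and redescending. They also derive a confidence bound under assumptions on the iterates, and they demonstrate recovery after external forces. How recovery depends on the duration of a disturbance is not quantified.

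The analysis below rests on one feature of the recursion. The weight scales both the parameter step and the information gained. A nearly rejected response thus moves the estimate while adding almost no resistance to further motion. With posterior weights, $n$ responses can move the prediction a distance of order $(\log n)^{3/2}$. At distance $U$, correct responses receive an average weight that is exponentially small in $U^2$. Recovery can then take $\exp(\Theta(\log^3 n))$ steps.

The paper makes three contributions.

1. The posterior-weighted learner is shown to break down after $N^{o(1)}$ corruptions despite persistent excitation. Without corruption, its failure probability decays more slowly than every stretched exponential.
2. At a held state, both quantities are determined with their exact leading constant, for every output dimension and prior covariance.
3. A $\sqrt N$ barrier is proved for a class that includes posterior, Huber, gated and inverse multiquadratic weights. The barrier is attained, and a weight with the opposite dependence on epistemic uncertainty is shown to pass it.

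## II. Related Work

### A. Innovation-Weighted Estimation

Limiting the effect of large innovations is a classical way to make a Kalman filter robust [2]. The weighted observation likelihood filter [3] multiplies the measurement precision by a function of the innovation. For a static parameter it has the form studied here. Its robustness theorem bounds the posterior influence of a single observation, and the same criterion is used for switching models in [4]. Propagation of one outlier through observation-driven filters is analyzed in [5]. These results do not address a growing number of corruptions.

For batch estimators, that question is expressed by the finite-sample breakdown point [6]. Batch redescending estimators of location can tolerate a positive fraction of the sample [7]. Their one-pass counterparts are shown below to behave very differently.

### B. Sequential Poisoning and Error Tails

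The closest earlier result is due to Nelson and Joseph [8] and Kloft and Laskov [9]. For a running mean of $n_0$ points with a hard acceptance radius, $n$ inserted points cause a displacement of at most $\log(1+n/n_0)$ radii. The idea of dragging an estimate with points placed just ahead of it comes from this work. Soft weights allow a trade between distance and weight, which changes the displacement law. The present analysis also covers the subsequent recovery under noise and the choice among weights.

Exponential error tails are known for stochastic gradient descent on strongly convex objectives [10]. The confidence bound in [1] also gives exponential tails. Its proof assumes deterministic bounds on the iterates, the weighted information and the conditional bias. None of these is assumed here. Finally, robustification thresholds that grow with the sample size are familiar in batch estimation [11], [12]. The weight in Section IV-C is a recursive relative of that idea.

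## III. Problem Statement

Responses and features are whitened by the reference covariance $\Sigma_0$ of [1]. At step $k$, a state $s_k\in\mathcal D$ is determined by the past $\mathcal F_k$, and the learner observes
$$y_k=H_k\theta^\star+z_k\in\mathbb R^d,\qquad H_k=H(s_k).$$
Its estimate is $\theta_k$ and its covariance is $P_k=V_k^{-1}$. The initial values $\theta_0$ and $P_0\succ0$ are arbitrary and fixed. Define the parameter error, prediction error, innovation and epistemic covariance by
$$\Delta_k=\theta_k-\theta^\star,\quad x_k=H_k\Delta_k,\quad r_k=z_k-x_k,\quad A_k=H_kP_kH_k^\top .$$
A measurable weight function $w$ with values in $[0,1]$ gives the recursion
$$w_k=w(r_k,A_k),\quad V_{k+1}=V_k+w_kH_k^\top H_k,\quad \Delta_{k+1}=\Delta_k+w_kP_{k+1}H_k^\top r_k. \tag{1}$$

Fix $p\in(0,1)$ and $\kappa>1$. Algorithm 1 of [1] is (1) with the *posterior weight*
$$\gamma(r,A)=\frac1{1+\chi(A)\exp(r^\top Q(A)r)}, \tag{2}$$
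where
$$\chi(A)=\frac p{1-p}\sqrt{\frac{\det(I+A)}{\det(\kappa I+A)}},\qquad Q(A)=\frac{(I+A)^{-1}-(\kappa I+A)^{-1}}2 .$$
An eigenvalue $t$ of $A$ corresponds to the eigenvalue $a(t)$ of $Q(A)$, where
$$a(t)=\frac{\kappa-1}{2(1+t)(\kappa+t)},\qquad a_0:=a(0).$$

A step is *nominal* if, given $\mathcal F_k$, the noise $z_k$ has the density assumed by the learner,
$$f=(1-p)\,\mathcal N(0,I)+p\,\mathcal N(0,\kappa I).$$
A *disturbance with budget $n$* decides from $\mathcal F_k$ whether to corrupt step $k$ and, if so, which value $z_k$ takes. It corrupts at most $n$ steps, and all other steps are nominal.

**Problem 1** (Breakdown Count and Failure Probability). *Fix $\epsilon>0$ and let $\mathcal E_N=\sup_{s\in\mathcal D}|H(s)\Delta_N|$. Determine, as $N\to\infty$:*

- *the smallest budget $n^\star(N)$ for which some disturbance makes $\Pr(\mathcal E_N>\epsilon)\ge1/2$;*
- *the probability $\delta(N)=\Pr(\mathcal E_N>\epsilon)$ when every step is nominal.*

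Below, $c$ and $C$ are positive constants that may change between lines. They may depend on the model, the weight, the initial values and $\epsilon$, but not on time or on the disturbance.

## IV. Method

### A. Lock-Out under Persistent Excitation

Both quantities in Problem 1 can be bounded by exhibiting a tube of harmful response sequences. A disturbance can follow the center of the tube, and nominal noise occasionally stays inside it.

**Definition 1** (Steering). *An $m$-steering to distance $U$ prescribes an $\mathcal F_k$-measurable target $\bar r_k$ at each step before a stopping time $n\le2m\log m$. Whenever $|r_k-\bar r_k|\le1/m$ at these steps, it guarantees*
$$\max_{k<n}|z_k|\le\log^2m,\qquad V_n\succeq m^{1/3}I,\qquad \inf_{s\in\mathcal D}|H(s)\Delta_n|\ge U .$$

**Lemma 1** (Lock-Out). *Let $w=\gamma$ and $\|H(s)\|\le L$ on $\mathcal D$. Suppose that for each large $N$ there is an $m$-steering to distance $U$, where $m\to\infty$, $m=N^{o(1)}$ and*
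$$\liminf_{N\to\infty}\frac{a_0U^2}{\kappa\log N}>1.$$
*Then $n^\star(N)\le2m\log m$ and $\delta(N)\ge\frac12\exp(-2m\log^5m)$ for large $N$.*

**Assumption 1** (Features). *There are $L,T,\alpha>0$ and a vector $\vartheta$ such that $\|H(s)\|\le L$ and $|H(s)\vartheta|\ge1$ on $\mathcal D$, and such that, along every response sequence,*
$$\sum_{j=k}^{k+T-1}H_j^\top H_j\succeq\alpha I\qquad\text{for all }k .$$

For RFFs on a compact domain, $\vartheta$ exists whenever some function in the model has no zero. The states may otherwise depend on the past in any way.

**Theorem 1** (Subpolynomial Breakdown). *Under Assumption 1, the posterior weight satisfies, for large $N$,*
$$n^\star(N)\le e^{C(\log N)^{1/3}},\qquad \delta(N)\ge\exp\!\big(-e^{C(\log N)^{1/3}}\big).$$

Thus $\delta(N)$ eventually exceeds $\exp(-N^b)$ for every $b>0$. This does not contradict an error rate at a fixed confidence level. It shows that the exponential confidence in [1] depends on the additional assumptions in its proof, which persistent excitation cannot supply.

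### B. Exact Law at a Held State

Let $\mathcal D=\{s\}$, with $H(s)$ of full row rank. For RFFs this only requires a nonzero feature vector. The setting idealizes operation at a fixed pose. By the matrix inversion lemma, (1) reduces exactly to
$$A_{k+1}^{-1}=A_k^{-1}+w_kI,\qquad \xi_k:=x_{k+1}-x_k=w_kA_{k+1}r_k, \tag{3}$$
and $\mathcal E_N=|x_N|$. This is itself an instance of (1) with $H=I$, so it satisfies Assumption 1. Define
$$v_k=\|A_k\|^{-1}=v_0+\sum_{j<k}w_j,\qquad g_k=\frac{w_k}{v_{k+1}},\qquad U(m)=\frac{2(\log m)^{3/2}}{3\sqrt{a_0}} .$$

**Lemma 2** (Maximal Travel). *Let $w=\gamma$ in (3).*

*(i) Uniformly over response sequences, any $m$ steps have total length at most $(1+o(1))U(m)$.*

*(ii) For large $m$, there is an $m$-steering to distance $(1-o(1))U(m)$.*

The steps in (i) need not be consecutive. Nominal steps with large gain $g_k$ can therefore be counted together with the corrupted ones. The remaining steps pull the estimate toward the truth.

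**Lemma 3** (Restoring Drift). *Let $w=\gamma$ in (3). There is $c_1>0$ such that, for every $m\ge1$ and every nominal step with $|x_k|\ge\epsilon/2$,*
$$\mathbb E\Big[\mathbf 1\{g_k\le1/m\}\Big(\frac{x_k^\top\xi_k}{|x_k|}+c_1g_k\Big)\,\Big|\,\mathcal F_k\Big]\le0 .$$

**Theorem 2** (Exact Breakdown and Failure Law). *At a held state, the posterior weight satisfies*
$$\log n^\star(N)\;\sim\;\log\log\frac1{\delta(N)}\;\sim\;\Lambda_N:=\Big(\frac{9\kappa}4\log N\Big)^{1/3}. \tag{4}$$

Equivalently, $n$ corruptions can spoil the estimate up to time
$$\exp\Big[\Big(\frac4{9\kappa}+o(1)\Big)\log^3n\Big],$$
and no longer. The same expression with $n=\log(1/\delta)$ is the sample size needed for confidence $1-\delta$. Unweighted least squares needs only $O(\log(1/\delta))$ nominal samples, because $f$ is sub-Gaussian. The leading constant in (4) does not depend on $p$, $d$, $\epsilon$ or the prior.

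### C. Weight Design and Epistemic Uncertainty

Other weights are now compared on the simplest problem, a held state with $d=1$. Then $A_k=1/v_k$ and
$$x_{k+1}=x_k+g_kr_k,\qquad v_{k+1}x_{k+1}=v_kx_k+w_kz_k. \tag{5}$$

**Definition 2** (Responsive and Permissive Weights). *A weight is responsive if there are $r_*,w_*>0$ with $w(r_*,A)\ge w_*$ for all $A\le A_0$. It is permissive under uncertainty if, for some $K\ge1$,*
$$w(r,A)\le K\,w(r',A')\qquad\text{whenever } |r|\ge|r'|\text{ and }A\le A' .$$

The second property says that, up to a constant, smaller innovations and greater uncertainty never reduce the weight. The posterior weight has both properties, with $K=\sqrt\kappa$. So do Huber weights, Gaussian-kernel weights, gates on $r^2/(1+A)$, and the three weights of [3].

**Theorem 3** (Universal Barriers). *In (5), every responsive weight has $n^\star(N)=O(N/\log N)$. If it is also permissive under uncertainty, then $n^\star(N)=O(\sqrt N)$.*

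Every responsive weight therefore has asymptotic breakdown point zero. To pass $\sqrt N$, permissiveness must be given up. For $\beta>0$ and $q\ge2$, consider
$$w^{(q)}(r,A)=\frac1{1+\beta\max\{r^2,\;A^{1-2/q}|r|^q\}}. \tag{6}$$
For $q=2$, this is the precision multiplier of the inverse multiquadratic filter [3]. For $q>2$, it agrees with that multiplier on $|r|\le A^{-1/q}$ and decays faster outside. This window widens as uncertainty *decreases*, so large innovations are distrusted most when the estimate is easiest to move.

**Theorem 4** (Attaining and Passing the Square-Root Barrier). *In (5), the weight $w^{(q)}$ satisfies*
$$n^\star(N)=\Theta\big(N^{q/(q+2)}\big).$$

The inverse multiquadratic weight is thus order-optimal among responsive, permissive weights. Larger $q$ gives every exponent below one, with the same memory and order of computation per step.

## V. Conclusion

Bounded and redescending updates were shown to give little protection against a sequence of heterogeneous responses. At a held state, the single quantity $(\frac94\kappa\log N)^{1/3}$ governs both the breakdown count of the posterior-weighted learner and its failure probability under its own noise model. The inverse multiquadratic weight raises the breakdown count to order $\sqrt N$. Reversing the usual dependence on epistemic uncertainty raises it further.

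The results are analytical and asymptotic, with the initial covariance fixed. They do not predict the length of a harmful burst on a particular robot. For general features, only the negative half of (4) is proved, with an unspecified constant. Theorem 4 concerns a scalar response at a held state. Projection onto a known parameter set, forgetting and covariance resets change recursion (1) and are not subject to these theorems.

## Appendix

Several elementary facts are used throughout. From (2),
$$(1-p)e^{-a_0|r|^2}\le\gamma(r,A)\le Ce^{-a(\|A\|)|r|^2},\qquad |\nabla_r\log\gamma|\le2a_0|r| . \tag{7}$$
For fixed $t>0$, Gaussian integration gives
$$c\,e^{-t|x|^2/(1+2t\kappa)}\le\int e^{-t|z-x|^2}f(z)\,dz\le e^{-t|x|^2/(1+2t\kappa)}, \tag{8}$$
and $1+2a_0\kappa=\kappa$.

Let $\bar w_k=\mathbb E[w_k\mid\mathcal F_k]$. Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\sum(\bar w_k/2-w_k)$ is a supermartingale. Hence, for $S>0$,
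$$\Pr\Big(\sum_{k<N}\bar w_k\ge4S,\ \sum_{k<N}w_k\le S\Big)\le e^{-S}. \tag{9}$$
At a held state,
$$g_k\le\log(v_{k+1}/v_k)\le(1+1/v_0)\,g_k . \tag{10}$$

### Proof of Lemma 1

Suppose that the steering has been followed and that all later steps are nominal. Choose $t<a_0$ so close to $a_0$ that $b=t/(1+2t\kappa)$ satisfies $Ne^{-b(U-1)^2}\to0$. For $k\ge n$, we have $\|A_k\|\le L^2m^{-1/3}$. Thus (7) gives $w_k|r_k|\le Ce^{-t|r_k|^2}$ for large $N$.

Until $|\Delta_k-\Delta_n|$ first exceeds $1/L$, we have $|x_k|\ge U-1$. During this period, (8) gives
$$\mathbb E\big[\,|\Delta_{k+1}-\Delta_k|\mid\mathcal F_k\big]\le Ce^{-b(U-1)^2}.$$
Apply Markov's inequality to the stopped path length. The conditional probability of exceeding $1/L$ by time $N$ is $o(1)$. Hence $\mathcal E_N\ge U-1>\epsilon$ with conditional probability $1-o(1)$.

A disturbance that sets $r_k=\bar r_k$ proves the first claim. Under nominal noise, each target ball has volume $cm^{-d}$, and $f\ge c\exp(-\frac12\log^4m)$ on it. Each ball is therefore hit with conditional probability at least $\exp(-\log^4m)$. Multiplying over at most $2m\log m$ steps proves the second claim. ∎

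### Proof of Theorem 1

The error is steered along $\vartheta$ while the weights grow geometrically. For small constants $\zeta,\eta>0$ to be chosen, set
$$R=\sqrt{\log m},\quad n=\lfloor\tfrac12m\log m\rfloor,\quad u_k=(1+1/m)^k,\quad b_k=\eta Rk/m,$$
and let $S_k=V_k(\Delta_k-b_k\vartheta)$. For $k\le n$, we have $u_k\le\sqrt m$. The following properties are maintained by induction:
$$\frac{u_j}{2m}\le w_j\le\frac{2u_j}m\quad(j<k),\qquad |S_k|\le\zeta Ru_k . \tag{11}$$
They hold at $k=0$ for large $m$.

Assume (11). Weights within an excitation window are comparable, and $\sum_{j<k}u_j/m=u_k-1$. An incomplete last window contributes $o(1)$ to this sum. Assumption 1 and $V_0\succ0$ therefore give
$$cu_kI\preceq V_k\preceq Cu_kI,$$
with constants independent of $\zeta$ and $\eta$. The lag $l_k=H_k(b_k\vartheta-\Delta_k)=-H_kP_kS_k$ satisfies $|l_k|\le C\zeta R$. By (7), $\zeta$ can be fixed so small that $\gamma(l_k,A_k)>m^{-1/2}\ge u_k/m$.

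Choose a unit vector $e_k$ with $e_k^\top H_kS_k\le0$. By continuity, there is a smallest $t_k\ge0$ with
$$\gamma(l_k+t_ke_k,A_k)=u_k/m.$$
Since $\|A_k\|\le C$, (7) gives $t_k\le CR$. Prescribe $\bar r_k=l_k+t_ke_k$.

If $|r_k-\bar r_k|\le1/m$, then $w_k=(1+o(1))u_k/m$ by (7). Moreover, (1) yields
$$S_{k+1}=S_k+w_kH_k^\top(r_k-l_k)-\frac{\eta R}mV_{k+1}\vartheta .$$
The vector $w_kt_kH_k^\top e_k$ has nonpositive inner product with $S_k$. Consequently,
$$|S_{k+1}|\le Ru_k\Big(\sqrt{\zeta^2+Cm^{-2}}+Cm^{-2}+\frac{C\eta}m\Big).$$
Fix $\eta$ with $C\eta\le\zeta/2$. For large $m$, the right side is at most $\zeta Ru_{k+1}$, which closes the induction.

It follows that $|\Delta_k-b_k\vartheta|\le CR$ and $|z_k|\le CR^3$ throughout. At the end, $V_n\succeq c\sqrt m\,I$ and $\inf_s|H(s)\Delta_n|\ge cR^3$. This is an $m$-steering to distance $c(\log m)^{3/2}$. Apply Lemma 1 with $\log m=C'(\log N)^{1/3}$ and $C'$ large. ∎

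### Proof of Lemma 2

*(i)* We have $|\xi_k|\le g_k|r_k|$ and $w_k\ge v_0g_k$. Thus (7) gives
$$|\xi_k|\le Cg_k\sqrt{1+\log(1/g_k)} . \tag{12}$$
Put $\ell=\log m$. The selected steps with $g_k\le1/m$ contribute $O(\sqrt\ell)$ in total.

At each other selected step, $w_k>v_{k+1}/m$. Hence $v_{k+1}<m$ and, by (7),
$$|r_k|^2\le\frac{\ell+C-\log v_{k+1}}{a(1/v_k)} .$$
Fix $a'<a_0$. Steps with $a(1/v_k)<a'$ have $v_k\le C$. By (10), their gains sum to $O(1)$, so they also contribute $O(\sqrt\ell)$. By (10) and monotonicity of the integrand, the rest contribute at most
$$\int_{\log v_0}^{\ell}\sqrt{\frac{\ell+C-t}{a'}}\,dt=(1+o(1))\frac{2\ell^{3/2}}{3\sqrt{a'}} .$$
Letting $a'\uparrow a_0$ proves (i).

*(ii)* Let $e$ be a unit eigenvector of $A_0$ for its largest eigenvalue, so that $e^\top\xi_k=g_ke^\top r_k$. Put $m'=(1-p)m$. While $v_k\le m'$, prescribe $\bar r_k=R_ke$, where $R_k\ge0$ solves $\gamma(R_ke,A_k)=v_k/m$. By (7), a solution exists and
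$$\log(m'/v_k)\le a_0R_k^2\le C\log m .$$

If $|r_k-\bar r_k|\le1/m$, then $w_k=(1+o(1))v_k/m$. Both $g_k$ and $\log(v_{k+1}/v_k)$ then equal $(1+o(1))/m$, uniformly in $k$. The procedure stops after $n\le2m\log m$ steps, with $v_n>m'$ and
$$e^\top(x_n-x_0)\ge(1-o(1))\int_{\log v_0}^{\log m'}\sqrt{\frac{\log m'-t}{a_0}}\,dt-o(1)=(1-o(1))U(m).$$
Part (i) gives $|z_k|\le|x_k|+|r_k|\le C(\log m)^{3/2}$ along the way. ∎

### Proof of Lemma 3

The density $f$ is rotation invariant. We may therefore take $A_0$, and hence every $A_k$, to be diagonal, and take the coordinates $x^i$ of $x=x_k$ to be nonnegative. Expectations are conditional on $\mathcal F_k$, and $r=r_k$ has density $f(x+r)$. Define
$$G=\mathbf 1\{g_k\le1/m\}\,g_k,\qquad G_i=\mathbf 1\{g_k\le1/m\}\,w_k(A_{k+1})_{ii}.$$
Both are functions of $\gamma(r,A_k)$, so they are even in each coordinate $r^i$. Also $G_i\ge cG$ by (3).

If $r^i>0$ and $r'$ is obtained by changing its sign, then $f(x+r)\le e^{-2x^ir^i/\kappa}f(x+r')$. Pairing these points gives
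$$-\mathbb E[G_ir^i]\ge\mathbb E\big[G_i|r^i|\tanh(x^i|r^i|/\kappa)\big]. \tag{13}$$
The right side is at least $c\tanh(x^i/\kappa)\,\mathbb E[G\mathbf 1\{|r^i|\ge1\}]$.

The shift $r^i\mapsto r^i-2$ maps $\{|r^i|<1\}$ into $\{1<|r^i|<3\}$. It lowers $w_k$ and $g_k$, each by a factor of at most $e^{9a_0}$, and so preserves the condition $g_k\le1/m$. It changes $|x+r|^2$ by $4-4(x^i+r^i)\le8$, and so lowers the density by a factor of at most $e^4$. Therefore
$$\mathbb E[G\mathbf 1\{|r^i|<1\}]\le e^{9a_0+4}\,\mathbb E[G\mathbf 1\{|r^i|\ge1\}].$$
Hence $-\mathbb E[G_ir^i]\ge c\tanh(x^i/\kappa)\,\mathbb EG$. Multiply by $x^i/|x|$ and sum over $i$. The claim follows because some coordinate satisfies $x^i\ge|x|/\sqrt d\ge\epsilon/(2\sqrt d)$. ∎

### Proof of Theorem 2

If $\log m=t\Lambda_N$, then
$$a_0U(m)^2/\kappa=t^3\log N. \tag{14}$$
Lemmas 1 and 2(ii), applied with any $t>1$, show that $\log n^\star(N)$ and $\log\log(1/\delta(N))$ are at most $(1+o(1))\Lambda_N$.

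For the converse, fix $\sigma\in(0,1)$ and set $\log m=(1-\sigma)\Lambda_N$. Then $m=N^{o(1)}$, and $m$ exceeds every fixed power of $\log N$. It suffices to prove that, for large $N$ and every disturbance with budget at most $m$,
$$\Pr(|x_N|>\epsilon)\le2\exp(-m/\log^4N). \tag{15}$$

*Step 1: Heavy and light steps.* Call a step $k<N$ *light* if it is nominal and $g_k\le1/m$, and *heavy* otherwise. A step with $g_k>1/m$ raises $\log v_k$ by more than $1/m$ and has $v_{k+1}<m$. There are thus at most $2m\log m$ heavy steps. By Lemma 2(i), their total length is at most $(1+o(1))U(m)$.

By (10), $\sum_{k<N}g_k\le C\log N$. Together with (12), this gives the deterministic bounds
$$\max_{\rm light}(|\xi_k|+g_k)\le\frac{C\sqrt{\log m}}m,\qquad \sum_{\rm light}(|\xi_k|^2+g_k^2)\le\frac{C\log^2N}m . \tag{16}$$

*Step 2: Confinement.* Let $X_k=x_k^\top\xi_k/|x_k|+c_1g_k$ at light steps with $|x_k|\ge\epsilon/2$, and let $X_k=0$ otherwise. Lemma 3 gives $\mathbb E[X_k\mid\mathcal F_k]\le0$.

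With $\lambda=m/\log^3N$, (16) gives $|\lambda X_k|\le1/2$. Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, the process $\exp\sum(\lambda X_k-\lambda^2X_k^2)$ is a supermartingale. Using (16) again, for $i<j\le N$,
$$\Pr\Big(\sum_{k=i}^{j-1}X_k>\frac\epsilon8\Big)\le\exp\Big[-\lambda\Big(\frac\epsilon8-\frac C{\log N}\Big)\Big].$$
Let $\Omega$ be the event that all these sums are at most $\epsilon/8$. A union bound gives $\Pr(\Omega^c)\le\exp(-m/\log^4N)$.

For $|x|\ge\epsilon/2$, we have $|x+\xi|\le|x|+x^\top\xi/|x|+|\xi|^2/\epsilon$. Thus, on $\Omega$, whenever $|x_k|\ge\epsilon/2$ for all $k\in[i,j)$,
$$|x_j|\le|x_i|+\frac\epsilon4-c_1\sum_{k\in[i,j)\ \rm light}g_k+\sum_{k\in[i,j)\ \rm heavy}|\xi_k| . \tag{17}$$
Every step has length at most $C$ by (12), so each maximal such interval starts with $|x_i|\le C$. Hence $\max_{k\le N}|x_k|\le(1+o(1))U(m)$ on $\Omega$.

*Step 3: Information growth.* On $\Omega$, (7), (8) and (14) give, at every nominal step,
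$$\bar w_k\ge ce^{-a_0|x_k|^2/\kappa}\ge N^{-(1-\sigma)^3-o(1)}\ge N^{\sigma-1}.$$
By (9), $v_N\ge N^\sigma/8$ on $\Omega$, except with probability $\exp(-N^\sigma/8)$.

*Step 4: Return.* Suppose that $\Omega$ holds and $v_N\ge N^\sigma/8$. Let $k_0$ be the first time with $v_k\ge N^{\sigma/2}$. From $k_0$ on, every step has gain and length at most $N^{-\sigma/3}$. The heavy steps after $k_0$ therefore have total gain and total length $o(1)$. By (10), the light steps after $k_0$ have total gain at least $c\sigma\log N$.

If $|x_k|\ge\epsilon/2$ throughout $[k_0,N)$, then (17) gives $|x_N|\le O(\sqrt{\log N})-c\sigma\log N<0$, which is impossible. So there is a last $i\in[k_0,N)$ with $|x_i|<\epsilon/2$. Applying (17) on $[i+1,N)$ gives $|x_N|\le3\epsilon/4+o(1)$. This proves (15). ∎

### Proof of Theorem 3

For the first claim, impose $r_k=r_*$ for $n$ steps. Then $v_n\ge w_*n$, and (10) gives $x_n\ge c\log n$. By (5),
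$$v_Nx_N\ge cn\log n-\sum_{n\le k<N}|z_k| .$$
The last sum is at most $CN$ with probability at least $1/2$, and $v_N\le v_0+N$. Taking $n=\lceil C'N/\log N\rceil$ with $C'$ large gives $x_N>\epsilon$ on this event.

The second claim uses a *holding argument*. Suppose that $x_n=U>0$, that $|z_k|\le U/4$ for $n\le k<N$, and that
$$w(r,A)\le\frac{v_n}{2N}\qquad\text{whenever }|r|\ge U/4\text{ and }A\le1/v_n . \tag{18}$$
Then $x_k\ge U/2$ up to time $N$. Indeed, if this holds through step $k$, the weight $W$ added since time $n$ is at most $v_n/2$. By (5),
$$x_{k+1}\ge\frac{v_nU-WU/4}{v_n+W}\ge\frac{7U}{12}.$$

Let $m=\lceil\sqrt N\rceil$ and $J=\{\rho>0:w(\rho,1/m)\ge1/m\}$. For large $N$, this set contains $r_*$. Choose $\rho\in J$ with $\rho\ge\frac12\sup J$ if $J$ is bounded, and with $\rho\ge N^2$ otherwise. The disturbance has two stages.

1. Impose $r_k=\rho$ until $\log(v_k/v_0)\ge8(1+1/v_0)$. During this stage $A_k\ge1/m$, so permissiveness gives $w_k\ge1/(Km)$. The stage takes $O(m)$ steps and, by (10), raises $x_k$ by at least $8\rho$.
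2. Impose $r_k=r_*$ until $v_k\ge2Km$. This takes $O(m)$ steps and raises $x_k$ by at least $c\log m$.

After $n=O(\sqrt N)$ steps, $U=x_n\ge8\rho+c\log N$. With probability $1-o(1)$, all later noises satisfy $|z_k|\le C\sqrt{\log N}\le U/4$.

If $J$ is bounded, then $U/4>\sup J$. For $r$ and $A$ as in (18), permissiveness gives
$$w(r,A)\le Kw(U/4,1/m)<K/m\le v_n/(2N),$$
so $x_N\ge U/2>\epsilon$. If $J$ is unbounded, then $U\ge N^2$, and (5) directly gives $x_N\ge(v_nU-CN\sqrt{\log N})/(v_0+N)>\epsilon$. ∎

### Proof of Theorem 4

Write $w=w^{(q)}$ and $\nu=1-2/q\in[0,1)$.

*Upper bound.* Impose $r_k=m^{1/q}$ until $\log(v_k/v_0)\ge2(1+1/v_0)$. These weights are at least $c/m$, so this takes $O(m)$ steps. Then impose $r_k=0$ for $m$ steps. For large $m$, the result is $U=x_n\ge m^{1/q}$ and $v_n\ge m$. For $|r|\ge U/4$, we have $w(r,A)\le Cm^{-2/q}$. Hence (18) holds when $m=\lceil C'N^{q/(q+2)}\rceil$ with $C'$ large. The holding argument gives $x_N>\epsilon$ with probability $1-o(1)$.

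*Lower bound.* Fix a disturbance with budget $n=\lfloor c_0N^{q/(q+2)}\rfloor$, and put $M=n^{1+2/q}$. The constants below do not depend on $c_0$, once $N$ is large in terms of $c_0$.

*Step 1: Confinement.* By (6), $|r_k|^q\le Cv_k^\nu/w_k$. Hölder's inequality bounds the total length of the corrupted steps by
$$C\sum_{\rm corrupted}w_k^{1-1/q}v_{k+1}^{\nu/q-1}\le Cn^{1/q}\Big(\sum_kw_kv_{k+1}^{-\frac{q-\nu}{q-1}}\Big)^{1-1/q}\le Cn^{1/q}.$$
The last sum is bounded by a convergent integral, because $(q-\nu)/(q-1)>1$. A nominal step replaces $x_k$ by a convex combination of $x_k$ and $z_k$, and all nominal noises are $O(\sqrt{\log N})$ with probability $1-o(1)$. On that event, $\max_{k\le N}|x_k|\le U:=Cn^{1/q}$. Let $\tau$ be the smaller of $N$ and the first time that $|x_k|>U$.

*Step 2: A potential.* Uniformly in $A\le A_0$, (6) gives
$$c(1+|z|)^{-q}\le\frac{w(z-x,A)}{w(x,A)}\le C(1+|z|)^q .$$
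At a nominal step, it follows that
$$\bar w_k\ge c\,w(x_k,A_k),\qquad |\mathbb E[w_kz_k\mid\mathcal F_k]|\le C\bar w_k . \tag{19}$$
Put $D_k=-\operatorname{sgn}(x_k)\,\mathbb E[w_kr_k\mid\mathcal F_k]$. By (19), there is $B\ge1$ such that $D_k\ge\frac34|x_k|\bar w_k$ for $|x_k|\ge B$. For $|x_k|\le B$, the reflection inequality (13), with $w$ in place of $G_i$, gives $D_k\ge\lambda_0|x_k|\ge\lambda_0|x_k|\bar w_k$ for some $\lambda_0>0$.

Choose $\omega\ge\max\{2,3/(2\lambda_0)\}$. Let $F(x)=|x|^\omega$ on $[-B,B]$, and extend it as a $C^2$ function with constant second derivative outside. Then $0\le F''\le C$, and $F(x)$ is comparable to $x^2$ for $|x|\ge1$. Also $xF'=\omega F$ on $[-B,B]$. Outside this interval $xF'\ge2F$, because for $x\ge B$,
$$(xF'-2F)'=\omega(\omega-2)B^{\omega-1}\ge0.$$
At every nominal step, therefore,
$$F'(x_k)\,\mathbb E[w_kr_k\mid\mathcal F_k]\le-\tfrac32\bar w_kF(x_k).$$

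Taylor's formula and $w_kr_k^2\le1/\beta$ give
$$v_{k+1}F(x_{k+1})-v_kF(x_k)\le w_kF(x_k)+F'(x_k)w_kr_k+Cg_k .$$
At a corrupted step before $\tau$, the right side is at most $CU^2$. Summing and using (10),
$$\mathbb E[v_\tau F(x_\tau)]+\frac12\,\mathbb E\sum_{k<\tau\ \rm nominal}\bar w_kF(x_k)\le C(nU^2+\log N)\le CM . \tag{20}$$

*Step 3: Information growth.* Consider nominal steps before $\tau$. By (19),
$$\bar w_k\ge\frac c{1+x_k^2+v_k^{-\nu}|x_k|^q}.$$
If $v_k<n$, this is at least $cv_k^\nu/n$. The expected number of such steps is thus at most
$$Cn\,\mathbb E\sum_kw_kv_k^{-\nu}\mathbf 1\{v_k<n\}\le Cn^{2-\nu}=CM .$$
If $v_k\ge n$ and $|x_k|>1$, then $v_k^{-\nu}|x_k|^{q-2}\le C$, so $\bar w_kF(x_k)\ge c$. By (20), the expected number of these steps is also at most $CM$.

Hence, except with probability $CM/N+o(1)$, we have $\tau=N$ and at least $N/2$ nominal steps with $|x_k|\le1$. Each of them has $\bar w_k\ge c$. By (9), $v_N\ge cN$ outside a further event of probability $o(1)$. Markov's inequality and (20) now give
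$$\Pr(|x_N|>\epsilon)\le\frac{CM}N+o(1)\le Cc_0^{1+2/q}+o(1).$$
This is below $1/2$ when $c_0$ is small. ∎
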